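# The optimal bias-variance trade-off in linear policy evaluation, and how many time-scales it takes

Claude

*Autonomous unpublished manuscript*

## Abstract

TD(λ) trades bias against variance with a single time-scale, and TD(Δ) was proposed in the hope that several time-scales would do better. We settle how much better they can do for a learner that observes only features and rewards along one stationary on-policy trajectory and returns a linear value function. Given the first and second moments of the feature process and bounds on the noise and approximation error, we determine the minimax error, up to absolute constants and after a burn-in. The optimal estimator uses eligibility traces of features that have been corrected by a shorter-horizon prediction. Least-squares TD(λ) can miss the optimum by a factor of order $H=1/(1-\gamma)$ for every λ, and this factor is tight. We introduce LSTD(Δ), which reconciles the Bellman equations of a fixed set of time-scales. For lazy reversible chains with $d$ features, whose horizon and relaxation time are at most $T$, it attains the optimum with $O(\log T\log(dT))$ time-scales. Other chains that contract mean-zero functions cost an extra factor, their sector constant. For trace-based estimators with filters fixed in advance, order $\log^2T$ time-scales are necessary, even with two features.

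## 1 Introduction

A value function can be learned from long returns or by bootstrapping. Long returns are noisy, and bootstrapping amplifies whatever the features fail to represent. TD(λ) (Sutton, 1988) interpolates between the two, and the bias-variance trade-off is usually studied as the problem of choosing λ.

Romoff et al. (2019) suggested that one time-scale may be too few. Their method, TD(Δ), writes the value function as a sum of differences between value functions with doubling horizons, and gives each difference its own λ. Their tabular bound gains in variance and pays in bias. It leaves three questions open. Can several time-scales beat the best single one? What is the best trade-off available to any method? How many time-scales does it take?

We answer these questions for on-policy evaluation with linear features, when the learner sees features and rewards but not states.

First, we identify the optimal error $R^\star$. It depends on the first and second moments of the feature process, the sample size $n$, the noise level $\sigma$ and the approximation error $\varepsilon$. Once $n\ge 6d^2H^2$, no estimator with a linear output can guarantee error below $R^\star/30$ over all problems that share these quantities. Error $O(R^\star)$ is attainable after a burn-in. The optimal trace has a closed form, and its geometric decay is derived rather than assumed.

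Second, we compute the price of a single time-scale. On a four-state chain, every nonnegative weighting of past features loses a factor of order $H$ when $\varepsilon\le\sigma/\sqrt n$. The loss remains of order $H\sigma/(\varepsilon\sqrt n)$ for larger $\varepsilon$, until Monte Carlo becomes optimal.

Third, for lazy reversible chains and fixed $d$, a ladder of $O(\log^2T)$ time-scales attains the optimum for every choice of features. This order cannot be improved with filters fixed in advance. In particular, the doubling schedule can lose a factor $H^{1/2-o(1)}$.

## 2 Related work

Tsitsiklis and Van Roy (1997) bound the bias of linear TD(λ), and Kearns and Singh (2000) give tabular bias-variance bounds. The closest guarantees to ours are those of Mou et al. (2021) and Duan and Wainwright (2022). The former obtain instance-optimal rates for estimating a given TD(λ) fixed point and use them to select λ. The latter show that multi-step methods are minimax optimal over classes described by mixing time, noise and misspecification. We fix the whole autocovariance of the features. On this finer class, multi-step methods are no longer optimal.

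Other work adapts λ (White and White, 2016), adds several traces (Yu et al., 2018), or averages $k$-step returns (Daley et al., 2024). Bradtke and Barto (1996) view least-squares TD (LSTD) as an instrumental-variable method, and Boyan (2002) extends it to LSTD(λ). Ueno et al. (2011) find the efficient instrument when states are observed and the model is exact.

Our tools have precedents outside reinforcement learning. Weighting moment conditions against worst-case bias follows Donoho (1994) and Armstrong and Kolesár (2021). The factorization in Theorem 1 is the one that gives optimal instruments for moving-average errors (Hayashi and Sims, 1983; Hansen, 1985). Here misspecification plays the role of the moving average. Polylogarithmically many fixed filters are known to suffice for predicting linear dynamical systems with real spectrum (Hazan et al., 2017; Rashidinejad et al., 2020). Theorem 4 is a result of this kind for optimal traces. It needs no assumption on the spectrum of the predictor, and it allows non-reversible chains.

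## 3 Background and notation

A fixed policy induces a stationary ergodic Markov chain $(s_t)_{t\in\mathbb Z}$ on a general state space, with transition operator $P$. A square-integrable reward $r_t$ is drawn together with $s_{t+1}$, given $s_t$. The value function is $V=V_\gamma$, and the horizon is $H=1/(1-\gamma)\ge2$. We write $\|\cdot\|$ for $L^2$ and operator norms, $|\cdot|$ for the Euclidean norm, and $\operatorname{Gram}(y)=\mathbb E[yy^\top]$. Subscripts denote time and superscripts denote coordinates.

The features $\phi_t=\phi(s_t)\in\mathbb R^d$ have a nonsingular Gram matrix. In the analysis we choose coordinates in which it is $I$. An *estimator* maps $\phi_0,r_0,\dots,r_{n-1},\phi_n$ to a vector $\hat\theta$. Its error, under the stationary law, is
$$\operatorname{err}(\hat\theta)=\|\hat\theta^\top\phi-V\|^2 .$$

Let $\theta$ minimize this error. Define the residual $f=V-\theta^\top\phi$ and the noise $\xi_t=r_t+\gamma V(s_{t+1})-V(s_t)$. For $\sigma>0$ and $\varepsilon\ge0$, a *$(\sigma,\varepsilon)$-problem* is one in which
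$$\mathbb E[\xi_t^2\mid s_t]\le\sigma^2,\qquad \|f\|\le\varepsilon .$$
We put $v=\sigma^2/n$. The *feature moments* are $\mathbb E\phi_0$ and the matrices $\mathbb E[\phi_0\phi_k^\top]$, $k\ge0$.

Let $\mathcal H$ be the closed linear span of the constant $1$ and the coordinates of $\phi_0,\phi_{-1},\dots$. We identify each element of $\mathcal H$ with the stationary process it generates. The one-step delay $B$ is an isometry of $\mathcal H$, and its adjoint $B^*$ is one-step linear prediction. Put $D=I-\gamma B$, so that $\|y\|/H\le\|Dy\|\le2\|y\|$.

A *trace* is a vector $x\in\mathcal H^d$. The associated TD estimator solves
$$\sum_t x_t\,\delta_t(\hat\theta)=0,\qquad \delta_t(\hat\theta)=r_t+\gamma\hat\theta^\top\phi_{t+1}-\hat\theta^\top\phi_t .$$
LSTD(λ) uses $e^\beta=(I-\beta B)^{-1}\phi$ with $\beta=\lambda\gamma$. Multiplying $x$ by an invertible matrix leaves the estimator unchanged, so we work with *normalized* traces:
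$$\mathbb E[x_0(\phi_0-\gamma\phi_1)^\top]=I,\quad\text{equivalently}\quad\langle Dx^i,\phi^j\rangle=\delta_{ij}.$$

Since $\delta_t(\theta)=\xi_t+f(s_t)-\gamma f(s_{t+1})$, the noise enters through $x$ and the residual through $Dx$. This suggests the criterion
$$F(x)=\underbrace{v\operatorname{tr}\operatorname{Gram}(x)}_{\text{variance}}+\underbrace{\varepsilon^2\,\|\operatorname{Gram}(Dx)\|}_{\text{approximation error and bias}},\qquad R^\star=\min_{x\text{ normalized}}F(x). \tag{1}$$
Besides $\gamma$, the number $R^\star$ depends only on $v$, $\varepsilon$ and the feature moments. Every normalized trace has $\operatorname{Gram}(Dx)\succeq I$, and the Monte Carlo trace $D^{-1}\phi$ is normalized. Therefore
$$v/4+\varepsilon^2\le R^\star\le dH^2v+\varepsilon^2. \tag{2}$$

## 4 LSTD(Δ)

### 4.1 One equation for each time-scale

For any $\beta\in[0,1)$, the difference between two value functions satisfies
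$$V_\gamma-V_\beta=(\gamma-\beta)\sum_{k\ge0}\beta^kP^{k+1}V_\gamma .$$
This is the equation behind TD(Δ), with the roles of the two discounts exchanged. Substituting a linear estimate for $V_\gamma$ and regressing both sides on the features gives $\mathbb E[e^\beta_t\,\delta_t(\hat\theta)]=0$.

LSTD(λ) enforces this equation at one value of β. We use it at every rate in the ladder
$$\beta_z=1-2^{-z/q},\qquad z=0,\dots,Z,\qquad Z=q\lceil\log_2T\rceil, \tag{3}$$
which has $q$ time-scales per doubling of the horizon. There are now more equations than unknowns, and criterion (1) decides how to combine them.

### 4.2 The algorithm

A *dictionary* $X\in\mathcal H^M$ is a list of linearly independent elements, each a constant plus an absolutely summable filter of the features. Let $R_X\ge R^\star$ be the infimum of $F$ over normalized traces with coordinates in the span of $X$.

The *ladder dictionary* consists of $1$ and the coordinates of $e^{\beta_0},\dots,e^{\beta_Z}$. If the features span the constant function, we take it to be one of them and omit its traces.

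> **Algorithm 1: LSTD(Δ)**
>
> **Input:** a dictionary $X$, the bounds $\sigma,\varepsilon$, and a trajectory.
>
> 1. Compute $X_0,\dots,X_{n-1}$, treating features before time $0$ as zero. Set $X_{-1}=X_n=0$ and $Y_t=X_t-\gamma X_{t-1}$.
> 2. Let $\hat\Sigma,\hat G,\hat A,\hat b$ be the averages over $0\le t<n$ of $\phi_t\phi_t^\top$, $X_tX_t^\top$, $X_t(\phi_t-\gamma\phi_{t+1})^\top$ and $X_tr_t$. Let $\hat N=\frac1n\sum_{t=0}^nY_tY_t^\top$.
> 3. Among $d\times M$ matrices with $C\hat A=I$, let $\hat C$ minimize
> $$\hat F(C)=v\operatorname{tr}(\hat\Sigma C\hat GC^\top)+\varepsilon^2\|\hat\Sigma^{1/2}C\hat NC^\top\hat\Sigma^{1/2}\| .$$
> 4. Return $\hat\theta=\hat C\hat b$, or $0$ if step 3 has no solution.

Step 3 is a convex program. Its solution depends on $\sigma$ and $\varepsilon$ only through their ratio, so the method has one statistical tuning parameter, as TD(λ) does.

## 5 Analysis

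We first solve (1) in Theorem 1, and show in Theorem 2 that its value limits every estimator. Theorems 3 and 4 then show that Algorithm 1 attains it. All proofs are in the Appendix.

### 5.1 The optimal trade-off

For $0\le\beta\le\gamma$, define the corrected features
$$g_\beta=(I-\beta B^*)^{-1}D^*\phi=\phi-(\gamma-\beta)\sum_{k\ge0}\beta^k(B^*)^{k+1}\phi .$$
The sum is the linear prediction of the future features at the shorter discount β. For every $c\in\mathbb R^d$,
$$\|c^\top(g_\beta-\phi)\|\le\frac{\gamma-\beta}{1-\beta}|c|,\qquad\text{and hence}\qquad \operatorname{Gram}(g_\beta)\succeq H^{-2}I. \tag{4}$$

**Theorem 1.** *The minimizer in (1) is unique. After a suitable rotation of the features, there are weights $p_i\ge0$ with $\sum_ip_i=1$ for which it is*
$$x^i=(I-\beta_iB)^{-1}c_i^\top g_{\beta_i},\qquad\text{and}\qquad R^\star=\sum_i\kappa_i\,[\operatorname{Gram}(g_{\beta_i})^{-1}]_{ii}.$$
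*Here $c_i$ is the $i$-th column of $\operatorname{Gram}(g_{\beta_i})^{-1}$, and $\beta_i\in[0,\gamma)$ and $\kappa_i>0$ solve*
$$\kappa_i\beta_i=\gamma p_i\varepsilon^2,\qquad \kappa_i(1-\beta_i)^2=v+p_i\varepsilon^2(1-\gamma)^2. \tag{5}$$

The optimal trace differs from that of TD(λ) in two ways. It accumulates $g_\beta$ in place of $\phi$, and each direction has its own decay rate.

With one feature, $p_1=1$ and the rate does not depend on the chain. By (5), the trace length $1/(1-\beta)$ is then within a constant factor of
$$\ell=\min\{H,\ \max\{1,\ \varepsilon\sqrt n/\sigma\}\}. \tag{6}$$

**Theorem 2.** *Fix feature moments whose centered autocovariances tend to zero, and let $n\ge6d^2H^2$. For every estimator, even one that knows these moments, $\sigma$ and $\varepsilon$, there is a $(\sigma,\varepsilon)$-problem with Gaussian features having these moments on which*
$$\mathbb E\min\{\operatorname{err}(\hat\theta),\,4dR^\star\}\ge R^\star/30 .$$

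Because of the truncation, discarding an event of vanishing probability cannot evade this bound. The hard problem need not be reversible, even if the moments come from a reversible chain.

### 5.2 Attaining it with a fixed ladder

**Theorem 3.** *Let the span of the dictionary $X$ contain the features. There are events $\mathcal E_n$ with $\Pr(\mathcal E_n)\to1$, determined by the features alone and not depending on $\sigma$ or $\varepsilon$, with the following property. For $n\ge4$, on every $(\sigma,\varepsilon)$-problem with this feature process, Algorithm 1 satisfies*
$$\mathbb E[\operatorname{err}(\hat\theta)\,\mathbf 1_{\mathcal E_n}]\le6R_X .$$

The bound is uniform over rewards, so $\varepsilon$ may shrink with $n$. This matters because, by (2), Monte Carlo is already optimal up to a constant when $\varepsilon^2\ge dH^2v$.

It remains to compare $R_X$ with $R^\star$. Suppose that, for some $T\ge H$ and $1\le K\le2T$, all mean-zero functions $y,y'$ of the state satisfy
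$$\|Py\|\le(1-1/T)\|y\|,\qquad |\langle y,(I-P)y'\rangle|\le K\|y\|_E\|y'\|_E, \tag{7}$$
where $\|y\|_E^2=\|y\|^2-\|Py\|^2$. We call $K$ the sector constant. The first condition implies the second with $K=2T$. A reversible chain with nonnegative spectrum, such as a lazy one, has $K=1$.

**Theorem 4.** *(i) Under (7), the ladder dictionary with $q=\lceil C_0K\log(dT)\rceil$, for an absolute constant $C_0$, satisfies*
$$R_X\le(1+1/T)\,R^\star$$
*for all features and all $\sigma,\varepsilon,n$. It has $O(K\log T\log(dT))$ time-scales.*

*(ii) For an arbitrary feature process, let $X$ span the constant and the last $m$ feature vectors. Then $R_X/R^\star\to1$ as $m\to\infty$, uniformly in $\sigma,\varepsilon,n$.*

Both $R_X$ and $R^\star$ depend on the chain only through the feature moments. So part (i) also applies to the hard problems of Theorem 2 whenever their moments come from a chain satisfying (7). Part (ii) shows that Theorem 2 is tight for all the moments it covers.

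For bounded features the burn-in is polynomial, and $\varepsilon$ need not be known.

**Corollary 1.** *Assume (7) and use the ladder of Theorem 4. Suppose that the non-constant features, whitened by their covariance but not centered, have norm at most $\Phi$. If $n\ge\operatorname{poly}(d,T,\Phi)/\delta$, then with probability at least $1-\delta$ Algorithm 1 has error $O(R^\star/\delta)$. A variant that is given $\sigma$ but not $\varepsilon$ has error $O(\log(dH)\,R^\star/\delta)$ with the same probability.*

## 6 How many time-scales are needed

The lower bounds in this section concern the variance term of $F$, which is an error actually incurred. If the rewards are independent signs $\pm\sigma$, then $V=0$. For a normalized, absolutely summable trace $x$, the martingale central limit theorem then gives $\sqrt n\,\hat\theta\Rightarrow\mathcal N(0,\sigma^2\operatorname{Gram}(x))$.

### 6.1 One time-scale

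**Theorem 5.** *Let $\ell$ be given by (6).*

*(i) The normalized trace of LSTD(0) always has $F\le2HR^\star$. If $d=1$, that of some LSTD(λ) has $F\le2(H/\ell)R^\star$.*

*(ii) For all $H,\sigma,\varepsilon,n$ there is a reversible four-state chain with one feature, satisfying (7) with $T=H$ and $K=1$, with the following property. Every normalized trace $\sum_jk_j\phi_{t-j}$ with summable $k_j\ge0$ has $F\ge c\,(H/\ell)R^\star$, where $c>0$ is absolute.*

Part (ii) covers every λ in $[0,1/\gamma)$, every $k$-step return, and every average of these. The trace that does better on this chain is a difference between neighboring time-scales.

The original TD(λ,Δ) does not close the gap at $\varepsilon=0$. Only its lowest head sees the reward. With shared features, its least-squares fixed point on this chain is therefore a single-trace LSTD estimate multiplied by a factor that depends only on the features. For fixed parameters this factor converges. If its limit is not $1$, the method is inconsistent when $V$ is a nonzero multiple of $\phi$. If its limit is $1$, the method has the same limiting law as LSTD at $V=0$.

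### 6.2 Too few time-scales

**Theorem 6.** *Let $k_1,\dots,k_m$ be any absolutely summable scalar filters. There is a finite reversible chain with two features, satisfying (7) with $T=H$ and $K=1$, with the following property. If $X$ spans $1$ and the elements $k_j(B)\phi^i$, then at $\varepsilon=0$*
$$R_X\ge\sqrt H\,e^{-C_1\sqrt m}\,R^\star,$$
*where $C_1$ is absolute.*

A bounded loss thus requires $m=\Omega(\log^2H)$. This matches Theorem 4 for $K=1$ and fixed $d$.

## 7 Discussion

**What several time-scales provide:** A feature that mixes slow and fast components is a poor instrument for its own temporal difference. Its slow part dominates the variance of the trace, while its fast part can carry most of the information. Differences between time-scales separate the two parts, which a nonnegative filter cannot do.

**The doubling schedule:** Geometric spacing of horizons suffices, as Romoff et al. proposed, but a ratio of two does not in the worst case. For lazy reversible chains and fixed $d\ge2$, the right ratio is $1+\Theta(1/\log T)$. The constants in Theorem 6 are large, so doubling may still be adequate at practical horizons. We have run no experiments.

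**Limitations:** Optimality is relative to the feature moments. A learner that observes states, exploits non-Gaussian structure, or knows that the chain is reversible may do better. The burn-in has not been optimized, and $\sigma$ is assumed known. Algorithm 1 is a least-squares method, and we do not analyze an incremental version, off-policy data or control.

**Conclusion:** In linear on-policy evaluation, tuning λ can leave a factor of order $H$ unclaimed. For lazy reversible chains, a polylogarithmic ladder of time-scales recovers that factor. No estimator can then improve the guarantee by more than a constant, given the same feature moments.

## Appendix: Proofs

### A.1 The optimal trace: Theorem 1

For positive semidefinite $Q$ with trace one, let
$$F_Q(x)=v\operatorname{tr}\operatorname{Gram}(x)+\varepsilon^2\operatorname{tr}(Q\operatorname{Gram}(Dx)).$$
Then $F=\max_QF_Q$. The function $F$ is continuous and strongly convex, so it has a unique minimizer $x$ on the closed affine set of normalized traces.

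The function $F_Q(x)$ is convex in $x$ and affine in $Q$, and $Q$ ranges over a compact convex set. By the minimax theorem, some $Q$ has $\min F_Q=R^\star$. Since $F_Q(x)\le F(x)=R^\star$, the trace $x$ minimizes $F_Q$ and $F_Q(x)=F(x)$. In particular, if $\varepsilon>0$, then $Q$ is supported on the top eigenspace of $\operatorname{Gram}(Dx)$.

Rotate the features so that $Q=\operatorname{diag}(p_i)$. Because $B$ is an isometry,
$$\|(I-bB)y\|^2=(1-b)^2\|y\|^2+b\|y-By\|^2 .$$
Equations (5) have a solution with $\beta_i<\gamma$, because $(1-\beta)^2/\beta$ decreases from $\infty$ to $0$. When $p_i\varepsilon^2=0$, the solution is $\beta_i=0$ and $\kappa_i=v$. Comparing coefficients gives
$$F_Q(x)=\sum_i\left(v\|x^i\|^2+p_i\varepsilon^2\|Dx^i\|^2\right)=\sum_i\kappa_i\|(I-\beta_iB)x^i\|^2 .$$

In terms of $y^i=(I-\beta_iB)x^i$, normalization reads $\langle y^i,g_{\beta_i}^j\rangle=\delta_{ij}$. The solution of least norm is $y^i=c_i^\top g_{\beta_i}$, and its squared norm is $[\operatorname{Gram}(g_{\beta_i})^{-1}]_{ii}$. ∎

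We record for later use that, by (4),
$$(I-\beta_iB)^*(I-\beta_iB)x^i=D^*(c_i^\top\phi),\qquad |c_i|\le H^2,\qquad\|x^i\|\le H^2. \tag{8}$$

### A.2 Lower bound for all estimators: Theorem 2

Let $\phi$ be the stationary Gaussian process with the given moments. It is mixing because its autocovariances tend to zero. Take the state to be the whole feature history. Linear and conditional predictions agree for Gaussian variables, so $P=B^*$ on $\mathcal H$.

**The case $\varepsilon^2>R^\star/2$.** Add to the state an independent sign that flips with small positive probability. Let $V$ be $\varepsilon$ times this sign, and let $r=V-\gamma PV$. If the flip probability is small enough, this is a $(\sigma,\varepsilon)$-problem. Since $V$ is orthogonal to the features, every estimate has error at least $\varepsilon^2$.

From now on, $\varepsilon^2\le R^\star/2$. Then (2) gives $R^\star\le2dH^2v$.

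**Directions of misspecification.** Take $x$ and $p$ from A.1, and put $u=Dx-\phi$. The coordinates of $u$ are orthogonal to the features, so $\operatorname{Gram}(Dx)=I+\operatorname{Gram}(u)$. Let $b^2=\|\operatorname{Gram}(u)\|$. Let $\mathcal I=\{i:p_i>0\}$ if $b\varepsilon>0$, and let $\mathcal I$ be empty otherwise.

For $i\in\mathcal I$, put $h^i=u^i/b$. The support property of $Q$ gives $\langle u^j,h^i\rangle=b\,\delta_{ij}$ for all $j$. Thus the $h^i$ are orthonormal and orthogonal to the features.

On normalized traces, consider the convex quadratic
$$\tilde F(y)=v\sum_j\|y^j\|^2+\varepsilon^2\sum_{i\in\mathcal I}p_i\sum_j\langle Dy^j,h^i\rangle^2 .$$
On the same set,
$$F_Q(y)-\varepsilon^2=v\sum_j\|y^j\|^2+\varepsilon^2\sum_ip_i\|Dy^i-\phi^i\|^2 .$$
At $y=x$ these two expressions have the same value and the same derivative. Hence $x$ minimizes $\tilde F$, and $\min\tilde F=R^\star-\varepsilon^2\ge R^\star/2$.

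**The information matrix.** Put $V_{\theta,a}=\theta^\top\phi+\sum_{i\in\mathcal I}a_ih^i$. Let $J$ be the positive definite matrix of the quadratic form
$$(\theta,a)\mapsto\frac1v\|D^*V_{\theta,a}\|^2+\sum_{i\in\mathcal I}\frac{a_i^2}{p_i\varepsilon^2},$$
and let $\Lambda$ be the $\theta$-block of $J^{-1}$.

For $j\le d$, let $(\theta,a)$ be the $j$-th column of $J^{-1}$, and set $y^j=D^*V_{\theta,a}/v$. The equations defining that column say
$$\langle Dy^j,\phi^k\rangle=\delta_{jk},\qquad\langle Dy^j,h^i\rangle=-\frac{a_i}{p_i\varepsilon^2}.$$
So $y$ is a normalized trace. Evaluating the quadratic form at this column gives
$$\Lambda_{jj}=v\|y^j\|^2+\varepsilon^2\sum_{i\in\mathcal I}p_i\langle Dy^j,h^i\rangle^2 .$$
Summing over $j$ yields $\operatorname{tr}\Lambda=\tilde F(y)\ge R^\star/2$.

**The family of problems.** Restrict the parameters to $|\theta_j|\le\sqrt{R^\star}$ and $|a_i|\le\varepsilon\sqrt{p_i}$. Let $r_t$ be $(D^*V_{\theta,a})(s_t)$ plus independent $\mathcal N(0,\sigma^2/2)$ noise. The value function is then $V_{\theta,a}$, and its residual has norm at most $\varepsilon$.

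The Gaussian innovation of $V_{\theta,a}$ is independent of the current state. Its variance is at most
$$\|V_{\theta,a}\|^2\le dR^\star+\varepsilon^2\le3d^2H^2v\le\sigma^2/2 .$$
So every member of the family is a $(\sigma,\varepsilon)$-problem.

**The Bayes risk.** Give the parameters independent priors, with density $L^{-1}\cos^2(\pi t/2L)$ on their respective ranges $[-L,L]$. Such a prior has Fisher information $\pi^2/L^2$. Reveal the entire feature history to the estimator. The Fisher information of the data is then the form $(2/v)\|D^*V_{\theta,a}\|^2$.

The van Trees inequality (Van Trees, 1968) states that the Bayes error matrix dominates the inverse of the sum of the data and prior information matrices. That sum is at most $\pi^2(J+\operatorname{diag}(I/R^\star,0))$. Therefore
$$\mathbb E|\hat\theta-\theta|^2\ge\frac1{\pi^2}\operatorname{tr}(\Lambda^{-1}+I/R^\star)^{-1}\ge\frac1{\pi^2}\cdot\frac{\operatorname{tr}\Lambda}{1+\operatorname{tr}\Lambda/R^\star}\ge\frac{R^\star}{3\pi^2}.$$
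Apply this bound to the projection of $\hat\theta$ onto the parameter box. The squared error of that projection is at most $\min\{\operatorname{err}(\hat\theta),4dR^\star\}$, and $3\pi^2<30$. ∎

### A.3 Error of Algorithm 1: Theorem 3

The algorithm is equivariant under invertible linear changes of $X$ and $\phi$, so assume that both have Gram matrix $I$. Put $A=\mathbb E[X_0(\phi_0-\gamma\phi_1)^\top]$ and $N=\operatorname{Gram}(DX)$, using the stationary dictionary.

Let $\mathcal E_n$ be the event that $\hat\Sigma,\hat G,\hat A,\hat N$ are within $\eta$ of $I,I,A,N$ in operator norm. Here $\eta$ is a sufficiently small inverse polynomial in $H$ and $M$. The effect of the zero initialization on $X_t$ tends to zero in $L^2$, so the ergodic theorem gives $\Pr(\mathcal E_n)\to1$. Below, $\tilde\eta$ denotes any quantity bounded by $\operatorname{poly}(H,M)\,\eta$.

**The weights are nearly deterministic.** For the trace $CX$, write $F(C)=v\|C\|_{\mathrm F}^2+\varepsilon^2\|CNC^\top\|$. Since $H^{-2}I\preceq N\preceq4I$,
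$$H^{-2}(v+\varepsilon^2)\|C\|^2\le F(C)\le4d(v+\varepsilon^2)\|C\|^2. \tag{9}$$
Also $F(EC)\le\|E\|^2F(C)$ for every $d\times d$ matrix $E$.

Let $C_*$ minimize $F$ subject to $CA=I$. The LSTD(0) trace is feasible and has $\|C\|\le H$. So (9) gives $\|C_*\|\le2\sqrt dH^2$.

On $\mathcal E_n$ we have $\hat F=(1\pm\tilde\eta)F$ for all $C$. The matrix $(C_*\hat A)^{-1}C_*$ is feasible in step 3, so $F(\hat C)\le(1+\tilde\eta)R_X$. By (9), $\|\hat C\|$ is polynomially bounded. Hence $\tilde C=(\hat CA)^{-1}\hat C$ satisfies
$$\tilde CA=I,\qquad\|\tilde C-\hat C\|_{\mathrm F}\le\tilde\eta,\qquad F(\tilde C)\le(1+\tilde\eta)R_X .$$
Strong convexity gives $v\|\tilde C-C_*\|_{\mathrm F}^2\le F(\tilde C)-F(C_*)$. Since $v\le4R_X$, we conclude that on $\mathcal E_n$,
$$v\|\hat C-C_*\|_{\mathrm F}^2\le\tilde\eta R_X,\qquad\varepsilon^2\|\hat C\hat N\hat C^\top\|\le(1+\tilde\eta)R_X. \tag{10}$$

**Bias and variance.** Summation by parts gives
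$$\hat\theta-\theta=\hat C\zeta+\frac1n\sum_{t=0}^n\hat CY_t\,f(s_t),\qquad\zeta=\frac1n\sum_{t<n}X_t\xi_t .$$
By Cauchy–Schwarz, the last term has squared norm at most $\|\hat C\hat N\hat C^\top\|\cdot\frac1n\sum_{t=0}^nf(s_t)^2$. By (10), its expectation on $\mathcal E_n$ is at most $(1+\tilde\eta)(1+1/n)R_X$.

For the first term, let $\zeta'$ keep only those summands of $\zeta$ for which $\frac1n\sum_{j\le t}X_jX_j^\top\preceq(1+\eta)I$. Then $\zeta'=\zeta$ on $\mathcal E_n$. The summands are martingale differences, so $\mathbb E[\zeta'\zeta'^\top]\preceq(1+\eta)vI$.

Now use $|\hat C\zeta'|\le|C_*\zeta'|+\|\hat C-C_*\|\,|\zeta'|$ together with (10). This gives $\mathbb E[|\hat C\zeta|^2\mathbf 1_{\mathcal E_n}]\le(1+\sqrt{\tilde\eta})R_X$.

Finally, $\operatorname{err}(\hat\theta)=|\hat\theta-\theta|^2+\|f\|^2$ and $\|f\|^2\le R_X$. For $n\ge4$ and small $\eta$, the total is at most $(2+2.5+1+\sqrt{\tilde\eta})R_X\le6R_X$. ∎

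### A.4 The ladder contains a near-optimal trace: Theorem 4

**Approximation suffices.** Suppose that each coordinate of the optimal trace $x$ is within $\rho/\sqrt d$ of the span of $X$, where $\rho<1/2$. Let $\tilde x$ be its projection onto that span.

The function $\sqrt F$ is a norm on $\mathcal H^d$. By (2), $F(\tilde x-x)\le(v+4\varepsilon^2)\rho^2\le4\rho^2R^\star$. The matrix $(\langle D\tilde x^i,\phi^j\rangle)$ is within $2\rho$ of $I$. Renormalizing $\tilde x$ therefore gives
$$R_X\le\left(\frac{1+2\rho}{1-2\rho}\right)^2R^\star. \tag{11}$$

For all $\sigma,\varepsilon,n$, the coordinates of $x$ lie in the compact set $\{(I-\beta B)^{-1}c^\top g_\beta:\ 0\le\beta\le\gamma,\ |c|\le H^2\}$. Finite lags are dense in $\mathcal H$, so (11) proves (ii).

For (i), we show that the optimal filter extends analytically beyond the unit circle, and then approximate it by the ladder.

**Step 1: the spectral density.** Let $\psi$ be the non-constant features, centered and whitened. On complex mean-zero functions, put $\Psi(w)=(I-wP)^{-1}$. For $|w|=1$, the spectral density $S(w)=\sum_{j\in\mathbb Z}\mathbb E[\psi_0\psi_j^\top]w^j$ satisfies
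$$c'^*S(w)c=\big\langle\Psi(w)\,c^\top\psi,\ \Psi(1/\bar w)\,c'^\top\psi\big\rangle_E. \tag{12}$$
This follows from the identity
$$\Psi(w)+\Psi(1/\bar w)^*-I=\Psi(1/\bar w)^*(I-P^*P)\Psi(w).$$

Take $|w|=1$ and $y=\Psi(w)c^\top\psi$. The number $|c|$ lies between $\|y\|-\|Py\|$ and $\|y\|+\|Py\|$. These two numbers have product $\|y\|_E^2$ and ratio at most $2T$. Hence
$$\tfrac1{2T}I\preceq S(w)\preceq2T\,I\qquad(|w|=1). \tag{13}$$
Consequently $k\mapsto k(B)^\top\psi$ is an isomorphism from real vector power series with square-summable coefficients onto the mean-zero part of $\mathcal H$. It and its inverse have norm at most $\sqrt{2T}$.

**Step 2: the density stays invertible outside the circle.** Fix $w_0=e^{i\omega}$ and put
$$\mu=\mu(w_0)=\max\{1/T,\ |1-w_0|/K\}\le2 .$$
Let $y=(I-w_0P)y'$. Since $\|\cdot\|^2\le T\|\cdot\|_E^2$,
$$\tfrac12\|y'\|_E^2\le\operatorname{Re}\langle y,y'\rangle\le T\|y\|_E\|y'\|_E .$$
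We also have
$$e^{-i\omega/2}y=\cos(\omega/2)(I-P)y'-i\sin(\omega/2)(I+P)y' .$$
Pair this with $(I-P)y'$ and take imaginary parts. By (7), $|\sin(\omega/2)|\,\|y'\|_E^2\le K\|y\|_E\|y'\|_E$.

Together, these bounds give $\|\Psi(w_0)\|_E\le2/\mu$. Since $w_0P\Psi(w_0)=\Psi(w_0)-I$, they also give $\|P\Psi(w_0)\|_E\le4/\mu$.

For $|w-w_0|\le\mu/20$ we may write $\Psi(w)=(I-(w-w_0)P\Psi(w_0))^{-1}\Psi(w_0)$. The first factor is within $1/4$ of $I$ in the $E$-norm. So (12) continues $S$ analytically to a neighborhood of
$$\Omega=\{tw_0:\ |w_0|=1,\ 1\le t\le1+\mu(w_0)/20\}.$$
For $w=tw_0\in\Omega$, both $w$ and $1/\bar w$ are within $\mu/20$ of $w_0$. Hence
$$\operatorname{Re}\,c^*S(w)c\ge\left(1-\tfrac12-\tfrac1{16}\right)c^*S(w_0)c .$$
By (13), $\|S(w)^{-1}\|\le5T$ on $\Omega$.

**Step 3: the optimal filter extends to $\Omega$.** Fix a coordinate $x^i$ and write $\beta=\beta_i$. Let $k(B)^\top\psi$ and $\tilde c^\top\psi$ be the mean-zero parts of $x^i$ and $c_i^\top\phi$. Testing (8) against every delayed coordinate of $\psi$ shows that
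$$a(w)=S(w)\big[(1-\beta w)(1-\beta/w)k(w)-(1-\gamma/w)\tilde c\big]$$
has only negative Fourier modes. By (8) and (13), its $L^2$ norm on the circle is $T^{O(1)}$. So $a$ is analytic for $|w|>1$, with $|a(w)|\le T^{O(1)}/\sqrt{|w|^2-1}$. On the circle,
$$k(w)=\frac{S(w)^{-1}a(w)+(1-\gamma/w)\tilde c}{(1-\beta w)(1-\beta/w)}. \tag{14}$$

Because $\beta\le1-1/T$, we have $|1-\beta w_0|\ge\mu/2$. Thus both factors in the denominator have modulus at least $1/(3T)$ on $\Omega$.

Let $\Gamma$ be the outer boundary of $\Omega$. It has bounded length, and $|w|\ge1+1/(20T)$ on it. The right side of (14) is analytic inside $\Omega$ and is at most $T^{O(1)}$ on $\Gamma$.

**Step 4: approximation by the ladder.** Let $b_z(w)=(w-\beta_z)/(1-\beta_zw)$ for the ladder rates (3), and let $\Theta=\prod_zb_z$. The functions $1/(1-\beta_zw)$ are the reproducing kernels of the Hardy space at the points $\beta_z$. Their orthogonal complement therefore has the orthonormal basis $\{\Theta w^j\}_{j\ge0}$. The squared distance from $k$ to their span is
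$$\sum_{j\ge0}\left|\frac1{2\pi i}\oint_{|w|=1}k(w)\,\Theta(1/w)\,w^{-j-1}\,dw\right|^2. \tag{15}$$
Move the contour to $\Gamma$, using (14). To justify this, replace $a$ by the partial sums of its series, which converge in $L^2$ on the circle and uniformly on $\Gamma$.

For $w\in\Gamma$, put $s=1/w$. Then
$$1-|s|\ge\mu/22\ge1/(22T),\qquad|1-s|\le24K(1-|s|).$$
By (3), at least $q$ of the numbers $1-\beta_z$ are within a factor $44$ of $|1-s|$. For each of them,
$$1-|b_z(s)|^2=\frac{(1-\beta_z^2)(1-|s|^2)}{|1-\beta_zs|^2}\ge\frac{(1-\beta_z)\,|1-s|}{24K\,(1-\beta_z+|1-s|)^2}\ge\frac{2c}K$$
with $c>0$ absolute. The other factors have modulus at most one, so $|\Theta(s)|\le e^{-cq/K}$.

Summing the geometric series in (15) shows that $x^i$ is within $T^{O(1)}e^{-cq/K}$ of the span of the ladder dictionary. For large $C_0$ this distance is at most $1/(20T\sqrt d)$. Now (11) proves (i). ∎

### A.5 Burn-in and unknown approximation error: Corollary 1

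**Burn-in.** The span of the ladder filters has the Takenaka–Malmquist orthonormal basis (Ninness and Gustafsson, 1997):
$$\frac{\sqrt{1-\beta_z^2}}{1-\beta_zw}\prod_{j<z}b_j(w),\qquad0\le z\le Z .$$
On the circle of radius $r=1+1/(8(Z+1)T)$, each $|b_j|$ is at most $1+1/(Z+1)$, so each basis function is $O(T)$ there. By Cauchy's estimate and (13), a unit vector in the span of $X$ therefore has the form $a+\sum_jk_j^\top\psi_{t-j}$, with $|a|\le1$ and $|k_j|\le\operatorname{poly}(d,T)\,r^{-j}$.

Each entry of the four empirical matrices in A.3 is thus a combination, with geometrically decaying weights, of time averages of products of at most two delayed coordinates of $\psi$. The matrix $\hat N$ also has boundary terms of size $\operatorname{poly}(d,T,\Phi)/n$.

Consider such an average with delays $i$ and $j$. By (7), terms that are $|i-j|+t$ steps apart have covariance $O(\Phi^4(1-1/T)^t)$. The initialization affects $O(1+|i|+|j|)$ terms. So the average differs from its stationary mean by $O(\Phi^2\sqrt{(|i|+|j|+T)/n})$ in $L^2$.

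Chebyshev's inequality now gives $\Pr(\mathcal E_n^c)\le\operatorname{poly}(d,T,\Phi)/n$. The first claim follows from Theorems 3 and 4 and Markov's inequality.

**Unknown $\varepsilon$.** We use the method of Lepski (1991). Run Algorithm 1 with $\varepsilon_j=2^j\sqrt v$ for $0\le j\le L=\lceil\log_2(H\sqrt d)\rceil$. Call the outputs $\hat\theta_j$ and the optimal values $\hat R_j$. Let $\mathcal B_j$ be the ball around $\hat\theta_j$, in the $\hat\Sigma$-norm, with squared radius $24(L+1)\hat R_j/\delta$. Return a point of $\bigcap_{i\ge j}\mathcal B_i$ for the smallest $j$ for which this set is nonempty.

Suppose that $\varepsilon\le\varepsilon_L$, and let $j$ be the first index with $\varepsilon_j\ge\varepsilon$. On $\mathcal E_n$ we have $\hat R_i=(1\pm\tilde\eta)R_X(\varepsilon_i)$ for all $i$. By Theorem 3, with probability at least $1-\delta$, the event $\mathcal E_n$ holds and every $\mathcal B_i$ with $i\ge j$ contains $\theta$. The output then lies in $\mathcal B_j$. By (1), $R^\star(\varepsilon_j)\le5R^\star(\varepsilon)$, which gives the claim.

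Suppose instead that $\varepsilon>\varepsilon_L$. The output lies in $\mathcal B_L$, and $R_X(\varepsilon_L)=O(\varepsilon_L^2)$ by (2) and Theorem 4. In A.3 the bound on the bias term is multiplied by $(\varepsilon/\varepsilon_L)^2$, so $\mathbb E[|\hat\theta_L-\theta|^2\mathbf 1_{\mathcal E_n}]=O(\varepsilon^2)$. The claim follows because $\varepsilon^2\le R^\star$. ∎

### A.6 The price of one time-scale: Theorem 5

**(i)** Let $A=\mathbb E[\phi_0(\phi_0-\gamma\phi_1)^\top]$. Then $c^\top Ac\ge|c|^2/H$, and hence $c^\top Ac\le H\min\{|Ac|^2,|A^\top c|^2\}$. Since $B$ and $B^*$ are contractions, both $\|Dc^\top\phi\|^2$ and $\|D^*c^\top\phi\|^2$ are at most $2c^\top Ac$.

The LSTD(0) trace $y=A^{-1}\phi$ therefore has $\|\operatorname{Gram}(Dy)\|\le2H$. Any normalized trace $x$ satisfies
$$a^\top c=\langle a^\top x,D^*c^\top\phi\rangle\le\sqrt{2H}\,\|a^\top x\|\,|Ac| .$$
Taking $c=A^{-1}A^{-\top}a$ gives $\|a^\top y\|^2\le2H\|a^\top x\|^2$. Since $\|\operatorname{Gram}(Dx)\|\ge1$, it follows that $F(y)\le2HF(x)$.

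For $d=1$, take β and κ from (5). By A.1, the trace of LSTD$(\beta/\gamma)$ has $F=\kappa/\langle\phi,g_\beta\rangle^2$, while $R^\star=\kappa/\|g_\beta\|^2$. By (4), the angle between $\phi$ and $g_\beta$ has sine at most $(\gamma-\beta)/(1-\beta)$. So $F/R^\star\le H(1-\beta)$. Equations (5) give $1-\beta\le\sqrt2/\ell$.

**(ii)** A *sign chain with eigenvalue* $a\in[0,1)$ is a stationary chain $u$ on $\{\pm1\}$ that flips with probability $(1-a)/2$. For a scalar filter $k$,
$$\langle k(B)u,u\rangle=k(a),\qquad\|k(B)u\|^2=(1-a^2)\left\|\frac{k(w)}{1-aw}\right\|_2^2, \tag{16}$$
where $\|\cdot\|_2$ is the $L^2$ norm on the circle.

The claim is trivial if $\ell=H$, so assume $\ell<H$. Then $\varepsilon^2\le\ell^2v$. Take independent sign chains $u$ and $u'$ with eigenvalues $\gamma$ and $b=1-1/\ell$. Use the unwhitened feature
$$\phi=u+\sqrt{\ell/H}\,u',\qquad1\le\|\phi\|^2\le2 .$$
After whitening and normalization, the trace $y=k(B)\phi$ has
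$$F=\|\phi\|^2\,\frac{v\|y\|^2+\varepsilon^2\|Dy\|^2}{\langle Dy,\phi\rangle^2},\qquad\langle Dy,\phi\rangle=(1-\gamma^2)k(\gamma)+\frac\ell H(1-\gamma b)k(b).$$

If $k$ has nonnegative coefficients, then $0\le k(b)\le k(\gamma)\le\|y\|$. So $\langle Dy,\phi\rangle\le4\|y\|/H$, and the variance term alone is at least $vH^2/16$.

Now take $k(w)=(1-b)(1-w)/(1-bw)^2$. This is a multiple of the derivative of $(1-b)/(1-bw)$ with respect to the rate $b$. Here $k(\gamma)\ge0$ and $k(b)\ge1/4$, so $\langle Dy,\phi\rangle\ge1/(4H)$.

Write $y=(1-b)(I-bB)^{-1}y'$, where $y'=(I-B)(I-bB)^{-1}\phi$. On the circle, $|1-w|\le2|1-aw|$ for all $a\in[0,1]$, and $|1-\gamma w|\le2|1-bw|$. With (16), these inequalities give
$$\|y'\|^2\le12\ell/H,\qquad\|y\|\le\|y'\|,\qquad\|Dy\|\le2\|y'\|/\ell .$$
Hence $R^\star\le384H\ell\,(v+4\varepsilon^2/\ell^2)\le1920H\ell v$. Comparing with $vH^2/16$ proves the claim. ∎

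### A.7 The number of time-scales: Theorem 6

Put $m'=m+2$, $\tau=e^{2\sqrt{m'}}$, and $a_i=\tanh(i/\sqrt{m'})$ for $1\le i\le m'$. Then $1-a_i\ge1/\tau$. If $\tau>H$, the claimed factor is at most one for large $C_1$, and there is nothing to prove. So assume $\tau\le H$.

**The instance.** The $m+1$ homogeneous equations
$$\sum_i\nu_i=0,\qquad\sum_i\nu_i(1-\gamma a_i)k_j(a_i)=0\quad(1\le j\le m)$$
have a solution $\nu\in\mathbb R^{m'}$ with $\max_i|\nu_i|=1$. Take independent sign chains $u,u^1,\dots,u^{m'}$ with eigenvalues $\gamma,a_1,\dots,a_{m'}$. Their product is reversible, with nontrivial spectrum in $[0,\gamma]$. Use the unwhitened features
$$\phi^1=u+\alpha\sum_i\nu_iu^i,\qquad\phi^2=\sum_iu^i,\qquad\alpha^2=\frac1{m'\sqrt\tau\,H^{3/2}} .$$

**The dictionary has high variance.** An element of its span has the form $y=\text{const}+k(B)\phi^1+k'(B)\phi^2$, with $k$ and $k'$ in the span of the given filters. By the choice of ν, the term in $k'$ contributes nothing to $\langle Dy,\phi^1\rangle$. Thus
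$$\langle Dy,\phi^1\rangle=(1-\gamma^2)k(\gamma)+\alpha^2\sum_i\nu_i^2(1-\gamma a_i)k(a_i).$$
Independence gives $\|y\|\ge\|k(B)u\|$. Any power series $h$ satisfies $|h(a)|\le\|h\|_2/\sqrt{1-a^2}$. So (16) gives $|k(\gamma)|\le\|y\|$ and $|k(a_i)|\le\sqrt{H\tau}\,\|y\|$. Hence $|\langle Dy,\phi^1\rangle|\le3\|y\|/H$.

Whiten the features so that the first coordinate is $\phi^1/\|\phi^1\|$, and note that $\|\phi^1\|\ge1$. The first coordinate of any normalized trace in the span then has norm at least $H/3$. Therefore $R_X\ge vH^2/9$.

**The optimum has lower variance.** Let $\Theta_i(w)=\prod_{j\ne i}(w-a_j)/(1-a_jw)$. This function has modulus one on the circle, so $y^i=\Theta_i(B)\phi^2$ has norm $\sqrt{m'}$. For $\theta\in\mathbb R^2$,
$$\langle y^i,D^*\theta^\top\phi\rangle=\Theta_i(a_i)(1-\gamma a_i)(\alpha\nu_i\theta_1+\theta_2).$$
The subtraction formula for $\tanh$ and the integral $\int_0^\infty\log\coth t\,dt=\pi^2/8$ give
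$$|\Theta_i(a_i)|\ge\prod_{j\ge1}\tanh^2(j/\sqrt{m'})\ge\rho:=e^{-\pi^2\sqrt{m'}/4}.$$

Let $L=\max_i|\alpha\nu_i\theta_1+\theta_2|$. The last two displays show that $\|D^*\theta^\top\phi\|^2\ge\rho^2L^2/(m'\tau^2)$.

The $\nu_i$ sum to zero and have range at least one, so $|\theta_2|\le L$ and $\alpha|\theta_1|\le2L$. It follows that
$$\|\theta^\top\phi\|^2\le2\theta_1^2+m'\theta_2^2\le9L^2/\alpha^2 .$$
By Theorem 1 with $\varepsilon=0$,
$$R^\star\le2v\max_{\theta\ne0}\frac{\|\theta^\top\phi\|^2}{\|D^*\theta^\top\phi\|^2}\le\frac{18\,m'^2\tau^{5/2}}{\rho^2}\,H^{3/2}v=e^{O(\sqrt m)}H^{3/2}v .$$
Comparing with $R_X\ge vH^2/9$ completes the proof. ∎
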